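\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pro}{\Gamma^{(e),\phi}_{\mathcal{M}}}
\newcommand{\finish}{\hfill$\blacksquare$}

\begin{document}

\title{A short convergence proof for the Bregman-divergence-based Arimoto-Blahut algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Hayashi's convergence theorem for the Bregman-divergence-based Arimoto-Blahut algorithm, with the same hypotheses and the same constant. The usual proofs derive a one-step inequality from the Pythagorean theorem or the three-point identity. We observe that, in the natural parameter, this inequality is a hypothesis of the theorem written out, because the mixture parameter on its right-hand side can be exchanged for any feasible one. One exchange gives the monotonicity, and a second gives the convergence speed.
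\end{abstract}

\begin{IEEEkeywords}
Arimoto-Blahut algorithm, Bregman divergence, mixture family, mirror descent, convergence speed
\end{IEEEkeywords}

\section{Introduction}\label{S1}
The iteration of Arimoto \cite{Arimoto} and Blahut \cite{Blahut} is a standard way to compute a channel capacity. The paper \cite{RISB} turned it into a method for a class of optimization problems over quantum states, and the papers \cite{Hmixture,HL} added linear constraints. Hayashi \cite{H24} then replaced the relative entropy by a general Bregman divergence. His main theorem \cite[Theorem 2]{H24} states that the error after $t_0$ iterations is at most $\gamma D^\phi(\theta_*\|\theta^{[1]})/t_0$.

Two routes to this bound are known. The paper \cite{H24} introduces a two-variable extension of the objective function, and proves three lemmas about it with the help of the Pythagorean theorem. The shorter route is the analysis of mirror descent under relative smoothness \cite{BDX,BBT,LFN}, which rests on the three-point identity \cite{CT}. The paper \cite{HSF} connected this analysis to Arimoto-Blahut algorithms, and the recent paper \cite{H26} extended it to updates driven by a general vector field. On both routes, most of the work goes into an inequality that compares one iteration with an arbitrary feasible point.

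The present paper removes this work. We write out the hypothesis of the theorem for two consecutive iterates. On its right-hand side, the mixture parameter of the new iterate enters only through the constrained quantities. It can therefore be exchanged for the mixture parameter of any feasible point, and this is already the required inequality. The closest precedent is the use of the normalizing constant in the entropic case \cite{Arimoto}, \cite[Theorem III.3]{RISB}. The telescoping sum that ends the proof also goes back to \cite{Arimoto}.

Section \ref{S2} fixes the notation, and Section \ref{S3} states the algorithm and the theorems. Section \ref{S4} recalls the mirror descent route for comparison. Section \ref{S5} contains the proof, which does not depend on Section \ref{S4}. Section \ref{S6} discusses what has been simplified.

\section{Bregman divergence system}\label{S2}
\subsection{Legendre transform}
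Let $\phi$ be a differentiable strictly convex function on an open convex set $\Theta\subset\mathbb{R}^d$. A point is described by its natural parameter $\theta$ or by its mixture parameter $\eta(\theta):=\nabla\phi(\theta)$. In the convention of \cite{H24}, the Bregman divergence is
\begin{align}
D^\phi(\theta\|\theta'):=\langle\eta(\theta),\theta-\theta'\rangle-\phi(\theta)+\phi(\theta').
\label{DIV}
\end{align}
It is nonnegative because $\phi$ lies above its tangent planes.

As usual, $\theta\mapsto\eta(\theta)$ is a bijection onto an open set $\Xi$, and the Legendre transform $\phi^*(\eta(\theta))=\langle\eta(\theta),\theta\rangle-\phi(\theta)$ satisfies
\begin{align}
\nabla\phi^*(\eta(\theta))=\theta.\label{LEG}
\end{align}
These textbook facts underlie both existing routes as well. Their proof is recalled in the Appendix.

\subsection{Mixture family}
Vectors $u_1,\ldots,u_k\in\mathbb{R}^d$ and numbers $c_1,\ldots,c_k$ define a mixture family and the $e$-projection to it:
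\begin{align}
\cM&:=\{\theta\in\Theta\mid\langle\eta(\theta),u_i\rangle=c_i,\ i=1,\ldots,k\},\label{MIX}\\
\Pro(\overline\theta)&:=\argmin_{\theta\in\cM}D^\phi(\theta\|\overline\theta).
\end{align}
As a function of $\eta=\eta(\theta)$, the divergence $D^\phi(\theta\|\overline\theta)=\phi^*(\eta)-\langle\eta,\overline\theta\rangle+\phi(\overline\theta)$ has the gradient $\theta-\overline\theta$. Since the constraints are linear in $\eta$, the Lagrange multiplier rule gives
\begin{align}
\Pro(\overline\theta)-\overline\theta\in\operatorname{span}\{u_1,\ldots,u_k\}.\label{LAG}
\end{align}

\section{Bregman-divergence-based Arimoto-Blahut algorithm}\label{S3}
Given a map $\Omega:\Theta\to\mathbb{R}^d$, the problem is to minimize
\begin{align}
\cG(\theta):=\langle\eta(\theta),\Omega(\theta)\rangle
\end{align}
over $\cM$. Let $\theta_*\in\cM$ be a minimizer. For $\gamma>0$, put
\begin{align}
\cF_\gamma(\theta):=\theta-\frac1\gamma\Omega(\theta).
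\end{align}
Algorithm \ref{AL1} is the algorithm of \cite{H24}. As in that paper, its steps are taken to be well defined, i.e., $\cF_\gamma(\theta^{[t]})$ lies in $\Theta$ and has an $e$-projection.

\begin{algorithm}
\caption{Minimization of $\cG$ over $\cM$ \cite{H24}}
\label{AL1}
Take an initial element $\theta^{[1]}\in\cM$\;
\For{$t=1,2,\ldots$}{
$\theta^{[t+1]}:=\Pro(\cF_\gamma(\theta^{[t]}))$\;}
\end{algorithm}

With the notation
\begin{align}
D_\Omega(\theta\|\theta')&:=\langle\eta(\theta),\Omega(\theta)-\Omega(\theta')\rangle\notag\\
&\phantom{:}=\cG(\theta)-\langle\eta(\theta),\Omega(\theta')\rangle,\label{DOM}
\end{align}
the two hypotheses are
\begin{align}
D_\Omega(\theta\|\theta')&\le\gamma D^\phi(\theta\|\theta'),\label{CA}\\
D_\Omega(\theta_*\|\theta')&\ge0.\label{CB}
\end{align}
Neither convexity of $\cG$ nor continuity of $\Omega$ is assumed. The first theorem is the monotonicity \cite[Theorem 1]{H24}.

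\begin{theorem}\label{T1}
If \eqref{CA} holds for $(\theta,\theta')=(\theta^{[t+1]},\theta^{[t]})$, then $\cG(\theta^{[t+1]})\le\cG(\theta^{[t]})$.
\end{theorem}

The second is the main theorem \cite[Theorem 2]{H24}.

\begin{theorem}\label{T2}
Suppose that \eqref{CA} holds for all $\theta,\theta'$ and that \eqref{CB} holds for all $\theta'$. Then, for every initial element $\theta^{[1]}$ and every $t_0\ge1$,
\begin{align}
\cG(\theta^{[t_0+1]})-\cG(\theta_*)\le\frac{\gamma D^\phi(\theta_*\|\theta^{[1]})}{t_0}.\label{RATE}
\end{align}
\end{theorem}

\begin{remark}
The statement of \cite[Theorem 1]{H24} lists the pair in the opposite order. The order above is the one that its proof needs, and it is the one used in \cite{H26,LH}. The order matters. For $d=1$, $k=0$, $\gamma=1$, $\phi(\theta)=\theta^2/2$ and $\Omega(\theta)=2\theta^2+\theta-1$, the iterates $0,1,-1,-1,\ldots$ satisfy \eqref{CA} in the opposite order, while $\cG(0)=0<2=\cG(1)$. Theorem \ref{T2} assumes both orders, so it is not affected.
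\end{remark}

\section{Comparison with mirror descent}\label{S4}
The simplest earlier proof known to us is that of \cite{BDX,BBT,LFN}, with $\Omega$ in place of the gradient as in \cite{H26}. Applied to Algorithm \ref{AL1}, it has the following steps.

\noindent{\bf Step 1:} One checks that $\theta^{[t+1]}$ minimizes
\begin{align*}
J_t(\theta):=\langle\eta(\theta),\Omega(\theta^{[t]})\rangle+\gamma D^\phi(\theta\|\theta^{[t]})
\end{align*}
over $\cM$, so that the iteration is a mirror descent step.

\noindent{\bf Step 2:} One writes the first-order condition for this minimum.

\noindent{\bf Step 3:} One proves the three-point identity \cite{CT}
\begin{align*}
&D^\phi(\theta\|\theta^{[t]})-D^\phi(\theta\|\theta^{[t+1]})-D^\phi(\theta^{[t+1]}\|\theta^{[t]})\\
&\quad=\langle\eta(\theta)-\eta(\theta^{[t+1]}),\theta^{[t+1]}-\theta^{[t]}\rangle.
\end{align*}

\noindent{\bf Step 4:} One combines Steps 2 and 3 into the inequality
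\begin{align*}
J_t(\theta^{[t+1]})+\gamma D^\phi(\theta\|\theta^{[t+1]})\le J_t(\theta)\quad(\theta\in\cM),
\end{align*}
and bounds $J_t(\theta^{[t+1]})$ from below by means of \eqref{CA}.

\noindent{\bf Step 5:} One substitutes $\theta=\theta^{[t]}$ and $\theta=\theta_*$, and sums over $t$.

There are variants for convex objective functions. The paper \cite{ZLS} regards the iteration as a proximal point method for a second Bregman divergence, and again uses the three-point identity. The recent paper \cite{Yoon} uses a Lyapunov function, together with an identity that is verified by expansion.

The proof below keeps only the first-order condition, in the form \eqref{LAG}, and Step 5.

\section{Proofs of Theorems \ref{T1} and \ref{T2}}\label{S5}
\subsection{Exchange of the mixture parameter}
By the definitions \eqref{DIV} and \eqref{DOM}, the hypothesis \eqref{CA} for the pair $(\theta^{[t+1]},\theta^{[t]})$ reads
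\begin{align}
&\cG(\theta^{[t+1]})\le\langle\eta,\Omega(\theta^{[t]})\rangle\notag\\
&\quad+\gamma\Big[\langle\eta,\theta^{[t+1]}-\theta^{[t]}\rangle-\phi(\theta^{[t+1]})+\phi(\theta^{[t]})\Big]\label{KEY}
\end{align}
with $\eta=\eta(\theta^{[t+1]})$. On the right-hand side, $\eta$ is paired with the vector $\gamma(\theta^{[t+1]}-\cF_\gamma(\theta^{[t]}))$, which is a linear combination of $u_1,\ldots,u_k$ by \eqref{LAG}. Since $\langle\eta,u_i\rangle=c_i$ throughout $\cM$, \emph{the inequality \eqref{KEY} holds for every $\eta\in\eta(\cM)$.}

\subsection{Proof of Theorem \ref{T1}}
Take $\eta=\eta(\theta^{[t]})$ in \eqref{KEY}. The first term is $\cG(\theta^{[t]})$, and the bracket is $-D^\phi(\theta^{[t]}\|\theta^{[t+1]})\le0$. \finish

\subsection{Proof of Theorem \ref{T2}}
Take $\eta=\eta(\theta_*)$ in \eqref{KEY}. The first term is at most $\cG(\theta_*)$ by \eqref{CB}, and the bracket is $D^\phi(\theta_*\|\theta^{[t]})-D^\phi(\theta_*\|\theta^{[t+1]})$ by \eqref{DIV}. Hence
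\begin{align*}
t_0\big(\cG(\theta^{[t_0+1]})-\cG(\theta_*)\big)
&\stackrel{(a)}{\le}\sum_{t=1}^{t_0}\big(\cG(\theta^{[t+1]})-\cG(\theta_*)\big)\\
&\stackrel{(b)}{\le}\gamma D^\phi(\theta_*\|\theta^{[1]}),
\end{align*}
where $(a)$ is Theorem \ref{T1}, and $(b)$ holds because the brackets telescope and $D^\phi(\theta_*\|\theta^{[t_0+1]})\ge0$. \finish

\begin{remark}
Step $(a)$ needs Theorem \ref{T1} only for $t\ge2$, where $\theta^{[t]}\in\cM$ is automatic. Thus \eqref{RATE} also holds for an initial element in $\Theta\setminus\cM$. As in \cite[Theorem 2.2]{H26}, the hypothesis \eqref{CA} is needed only for consecutive iterates.
\end{remark}

\section{Discussion}\label{S6}
We have obtained the main theorem of \cite{H24} from the Lagrange multiplier rule and two substitutions into the hypothesis \eqref{CA}. Compared with \cite[Sections IX and X]{H24}, the two-variable objective function, its three lemmas and the Pythagorean theorem have disappeared. Compared with Section \ref{S4}, Steps 1, 3 and 4 have disappeared. No auxiliary function or lemma takes their place.

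The saving comes from the choice of coordinates. The mirror descent analysis works with $\phi^*$, and then $D^\phi(\theta^{[t+1]}\|\theta^{[t]})$ is a nonlinear function of the new mixture parameter. An identity is needed to move its first argument to another point. In the expression \eqref{DIV} with $\phi$, the new mixture parameter occurs once and linearly, so it can be exchanged while the natural parameters stay fixed. The three-point identity is thereby reduced to the linearity of the pairing.

The idea extends the entropic argument of \cite{Arimoto,RISB}. When $D^\phi$ is the relative entropy and normalization is the only constraint, the right-hand side of \eqref{KEY} is $-\gamma\log Z$, where $Z$ is the normalizing constant of the update. The proof of \cite[Theorem III.3]{RISB} evaluates this constant against the new iterate and against the optimizer. It takes the monotonicity from a separate lemma on alternating optimization, which uses the Gibbs variational principle. Here the terms $\phi(\theta^{[t]})-\phi(\theta^{[t+1]})$ carry the argument over to every Bregman divergence and every mixture family, and evaluation against the old iterate replaces that lemma. A number lying between consecutive objective values, as the right-hand side of \eqref{KEY} does, is also familiar as the dual value in difference-of-convex programming \cite{PL}.

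The contribution is limited to the way \eqref{KEY} is obtained. Once its bracket is rewritten in terms of divergences, \eqref{KEY} is the known descent inequality of \cite{BBT,LFN}, and its use afterwards is classical. The result is therefore a shorter proof with fewer ingredients, and we claim neither a new mechanism of convergence nor a better bound.

\appendix[Standard facts on the Legendre transform]
By \eqref{DIV},
\begin{align}
D^\phi(\theta\|\theta_0)+D^\phi(\theta_0\|\theta)=\langle\eta(\theta)-\eta(\theta_0),\theta-\theta_0\rangle.\label{SYM}
\end{align}
Strict convexity makes both divergences positive for $\theta\ne\theta_0$, so $\theta\mapsto\eta(\theta)$ is injective.

Fix $\theta_0$, put $\eta_0:=\eta(\theta_0)$, and take a closed ball in $\Theta$ with center $\theta_0$ and radius $r$. On its boundary, $D^\phi(\theta_0\|\cdot)$ has a minimum $m>0$. For $|v|<m/r$, the function $\theta\mapsto D^\phi(\theta_0\|\theta)-\langle v,\theta-\theta_0\rangle$ is positive on the boundary and zero at the center. So it has an interior minimizer $\theta$, at which $\eta(\theta)=\eta_0+v$. Hence $\Xi$ is open. Moreover,
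\begin{align*}
\phi^*(\eta_0+v)-\phi^*(\eta_0)-\langle v,\theta_0\rangle=D^\phi(\theta\|\theta_0),
\end{align*}
and this lies between $0$ and $r|v|$ by \eqref{SYM}. Since $r$ can be arbitrarily small, \eqref{LEG} follows.

\begin{thebibliography}{99}

\bibitem{Arimoto}
S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 1, pp. 14--20, 1972.

\bibitem{Blahut}
R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 4, pp. 460--473, 1972.

\bibitem{RISB}
N. Ramakrishnan, R. Iten, V. B. Scholz, and M. Berta, ``Computing quantum channel capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 2, pp. 946--960, 2021. Numbering follows the preprint ``Non-commutative Blahut-Arimoto algorithms,'' arXiv:1905.01286.

\bibitem{Hmixture}
M. Hayashi, ``Iterative minimization algorithm on a mixture family,'' arXiv:2302.06905, 2023.

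\bibitem{HL}
M. Hayashi and G. Liu, ``Generalized quantum Arimoto-Blahut algorithm and its application to quantum information bottleneck,'' arXiv:2311.11188, 2023.

\bibitem{H24}
M. Hayashi, ``Bregman-divergence-based Arimoto-Blahut algorithm,'' arXiv:2408.05454, 2024.

\bibitem{BDX}
B. Birnbaum, N. R. Devanur, and L. Xiao, ``Distributed algorithms via gradient descent for Fisher markets,'' in \emph{Proc. 12th ACM Conf. Electronic Commerce}, 2011, pp. 127--136.

\bibitem{BBT}
H. H. Bauschke, J. Bolte, and M. Teboulle, ``A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications,'' \emph{Math. Oper. Res.}, vol. 42, no. 2, pp. 330--348, 2017.

\bibitem{LFN}
H. Lu, R. M. Freund, and Y. Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.}, vol. 28, no. 1, pp. 333--354, 2018.

\bibitem{CT}
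G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol. 3, no. 3, pp. 538--543, 1993.

\bibitem{HSF}
K. He, J. Saunderson, and H. Fawzi, ``A Bregman proximal perspective on classical and quantum Blahut-Arimoto algorithms,'' arXiv:2306.04492, 2023.

\bibitem{H26}
M. Hayashi, ``Trajectory-wise certification for vector-field mirror descent with deterministic finite differences,'' arXiv:2602.00634, 2026.

\bibitem{LH}
G. Liu and M. Hayashi, ``Conditions for global optimality in quantum Arimoto-Blahut algorithms,'' arXiv:2609.09731, 2026.

\bibitem{ZLS}
Y. Zhou, Y. Liang, and L. Shen, ``A simple convergence analysis of Bregman proximal gradient algorithm,'' arXiv:1503.05601, 2015.

\bibitem{Yoon}
T. Yoon, J. J. Suh, E. D. H. Nguyen, B. Ying, and S. Ma, ``Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization,'' arXiv:2606.26077, 2026.

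\bibitem{PL}
Pham Dinh Tao and Le Thi Hoai An, ``Convex analysis approach to d.c. programming: Theory, algorithms and applications,'' \emph{Acta Math. Vietnam.}, vol. 22, no. 1, pp. 289--355, 1997.

\end{thebibliography}

\end{document}
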